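# Lyapunov and LQR Values on Dissipative $d$-Dimensional Lattices Have a Quantum Query Speedup of Degree $d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaluating infinite-horizon output energies and optimal LQR costs is $\mathsf{BQP}$-complete for succinct sparse systems. For plants with nearest-neighbor interactions in physical space, the quantum advantage is at most polynomial, and it has been estimated by comparison with classical time stepping. In this work, we determine its degree in the query model. We consider systems with bounded coefficients and dissipativity margin $1/T$ on a lattice of dimension $d\ge2$, and we estimate a normalized value to a small fixed additive accuracy. For time-invariant systems, the worst-case number of coefficient queries is $T^{1\pm o(1)}$ for quantum algorithms and $T^{d\pm o(1)}$ for randomized classical algorithms. The lower bounds are unconditional. They hold for a cubic lattice of identical masses and springs in which only a bounded foundation stiffness varies. For time-varying systems, the classical exponent is $d+1$ and the quantum exponent remains one. In three dimensions, the query speedups are therefore cubic and quartic, respectively. We also evaluate time-invariant two-dimensional Lyapunov values in $O(T^{2.38})$ classical arithmetic operations, below the space-time volume $T^3$.

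## I. Introduction

The output energy of a stable linear system and the optimal cost of a linear-quadratic regulator (LQR) are quadratic forms in the solutions of Lyapunov and Riccati equations. Quantum algorithms can estimate these scalars without forming the solutions [1]–[3]. Serry and Liu [1] proved that both tasks are $\mathsf{BQP}$-complete for succinct sparse systems, and they left open which structured classes admit more efficient evaluation.

In their hard systems, as in the known exponential query separations [4], [5], a disturbance reaches exponentially many states in polynomial time. This does not happen in a plant that is distributed in space and coupled locally. In this work, we determine how much quantum advantage remains for such plants.

Consider
$$\dot x=Ax+\sqrt\gamma\,Bu,\qquad x(0)=b,\tag{1}$$
where $A$ couples neighboring sites of $\mathbb Z^d$ and has dissipativity margin $\gamma=1/T$. Its normalized value is
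$$V:=\inf_{u\in L^2}\int_0^\infty\big(\gamma\|Cx(t)\|^2+\|u(t)\|^2\big)\,dt.\tag{2}$$
The factors of $\gamma$ keep the value and the input–output gain bounded as $T$ grows. When $B=0$, we have $V=\gamma\,b^\intercal Pb$, where $A^\intercal P+PA+C^\intercal C=0$.

A disturbance reaches $O(T^d)$ sites before it decays. Classical time stepping on these sites costs about $T^{d+1}$ operations, which rules out an exponential speedup [6]. Quantum simulation costs about $T$. The degree of the gap matters, because a quadratic speedup is not expected to offset the overhead of early fault-tolerant hardware [7].

Several recent works therefore emphasize the quartic gap in three dimensions. Simon, Berry, and Somma use a light-cone argument to suggest that the classical cost of related problems is at least the space-time volume [8]. Schade et al. compare quantum simulation with a light-cone algorithm [9], and Jennings et al. study regimes of quartic advantage in elastic media [10]. A classical algorithm that needs only one scalar, however, is free to sample, to adapt, and to ignore most of the medium. We know of no earlier proof that a superquadratic gap on a three-dimensional lattice holds against every classical algorithm.

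We prove such a gap and identify its exponent. For $d\ge2$ and fixed accuracy $\varepsilon\le10^{-4}$, the worst-case query complexities are as follows.

| System | Quantum | Randomized classical |
|---|---|---|
| Time-invariant | $T^{1\pm o(1)}$ | $T^{d\pm o(1)}$ |
| Time-varying | $T^{1\pm o(1)}$ | $T^{d+1\pm o(1)}$ |

Thus, a classical algorithm must read the whole light cone, up to a factor $T^{o(1)}$. The time-invariant bound holds with unit masses, a unit spring on every lattice edge, bounded foundation stiffness, one initially moving mass, and one velocity sensor. For time-varying Lyapunov values, time stepping is also essentially optimal in running time. For time-invariant Lyapunov values in two dimensions, we show that it is not.

Our lower bounds start from the Forrelation problem of Aaronson and Ambainis [11] and its analysis by Bansal and Sinha [12]. Implementing gates by scattering at one frequency is due to Childs [13], and Sakamoto and Fujii embed circuits in geometrically local dynamics [6]. Two further steps are needed here. First, a static medium has only about $T^{d-1}$ propagation channels, so each channel must be made to hide about $T$ bits. Second, no spring can be removed, and the leakage between channels must stay harmless over nearly $T$ consecutive gates. We handle the second point by eliminating the evanescent field and tuning each gate against the resulting effective equation.

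## II. Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $|p|$ for the $\ell_1$ norm of a lattice point, and $e_p$ for a coordinate vector. A real operator $A$ is *$\gamma$-dissipative* if $-(A+A^\intercal)/2\succeq\gamma I$. Unless stated otherwise, asymptotic notation refers to $T\to\infty$ with all other parameters fixed. A quantity is *negligible* if it is $O(T^{-c})$ for every $c$. Algorithms must succeed with probability at least $2/3$.

### A. Frequency-Domain Identities

**Lemma 1.** *Let $A$ be bounded and $\gamma$-dissipative, and let $b$ be a real unit vector. Set $x_s=(sI-A)^{-1}b$ and $Z(s)=b^\intercal x_s$. Then $\mathcal P(\omega):=\pi^{-1}\operatorname{Re}Z(i\omega)$ is a probability density, $\gamma\|x_{i\omega}\|^2\le\pi\mathcal P(\omega)$, and*
$$\int_{-\infty}^\omega\mathcal P=\frac12-\frac1\pi\int_0^\infty\operatorname{Im}Z(\sigma+i\omega)\,d\sigma.\tag{3}$$

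*Proof.* We have $\operatorname{Re}Z(i\omega)=\operatorname{Re}\langle(i\omega I-A)x_{i\omega},x_{i\omega}\rangle\ge\gamma\|x_{i\omega}\|^2$. The function $Z$ is analytic for $\operatorname{Re}s>-\gamma$, and $Z(s)=1/s+O(|s|^{-2})$ at infinity. Cauchy's theorem on the right half-plane gives total mass one. On the quadrant $\operatorname{Re}s\ge0$, $\operatorname{Im}s\le\omega$, it gives (3). ∎

### B. Circuits on a Grid

Let the coordinates of a complex vector be indexed by $\{0,\dots,R-1\}^{d'}$. A *point term* is $e_ye_y^\intercal$. A *pair term* is $\frac12(e_y-e_{y'})(e_y-e_{y'})^\intercal$ with $|y-y'|=1$. A sum $D$ of terms on disjoint sets of points is an orthogonal projector. We call the unitary $U=I+(i-1)D$ a *round*. The following lemma is proved in Appendix A.

**Lemma 2 (Hard grid circuits).** *Fix $d'\ge1$ and $k\ge2$. For every sufficiently large power of two $R$, there is a sequence of $n=O(R\log R)$ rounds, depending on a string of hidden bits, with the following properties.*

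1. *The pair terms are fixed. The presence of each point term is either fixed or determined by one hidden bit.*
2. *Let $a=e_0^\intercal U_n\cdots U_1e_0$. A randomized algorithm that distinguishes $|a|\le0.51$ from $|a|\ge0.8$ must query $R^{1+d'(1-1/k)-o(1)}$ hidden bits.*

*There is also a sequence of $O(R)$ rounds with property 1 for which the same task requires $\Omega(R)$ quantum queries.*

## III. Problem Formulation

Fix $d\ge2$, an integer $m\ge d+2$, and a constant $\alpha$ that is sufficiently large in terms of $d$.

**Definition 1 (Lattice value problem).** Each site of a finite box in $\mathbb Z^d$ carries at most $m$ states, $m$ inputs, and $m$ outputs. The entries of $A,B,C$ vanish between sites at distance greater than one. The matrix $A$ is $\gamma$-dissipative with $\gamma=1/T$, and
$$\|A\|\le\alpha,\qquad\|B\|\le1,\qquad\|C\|\le1.$$
The initial state $b$ is a coordinate vector. In the *time-varying* problem, $A(t)$ satisfies these conditions and is constant on each interval $[j,j+1)$. The task is to estimate (2) to additive accuracy $\varepsilon$.

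A *query* specifies a site, together with $j$ in the time-varying case, and returns the matrix rows belonging to that site. Quantum algorithms may query in superposition. This is the lookup model of [1], with the lookup circuits treated as black boxes. Note that $0\le V\le1/2$.

**Definition 2 (Oscillator lattice).** Consider
$$\ddot q_p=\sum_{|p'-p|=1}(q_{p'}-q_p)-\kappa_pq_p,\qquad0\le\kappa_p\le\kappa_{\max}.\tag{4}$$
Write this as $\ddot q=-Kq$ with $K=EE^\intercal$, where $E$ has one column for each spring. In the energy coordinates $x=(\dot q,E^\intercal q)$, add uniform damping:
$$A=\begin{bmatrix}0&-E\\E^\intercal&0\end{bmatrix}-\gamma I.$$
Let $b$ be a unit velocity at a site $p_b$, let $C$ read the velocity at a site $p_c$, and let $B=0$.

An oscillator lattice has at most $d+2$ states per site. The next proposition is the usual light-cone bound, adapted to (2).

**Proposition 1 (Locality).** *For every $\varepsilon>0$, there is a constant $c_\varepsilon$ such that $V$ is determined to within $\varepsilon$ by the coefficients at times at most $c_\varepsilon T$ and at distance at most $c_\varepsilon T$ from the site of $b$. This also holds on the infinite lattice.*

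*Proof.* The propagator satisfies $\|\Psi(t,t')\|\le e^{-\gamma(t-t')}$. Let $V_*\le V$ be the value with horizon $t_*$. Its optimal input has $\|u\|_{L^2}^2\le1/2$, so Young's inequality gives $\gamma\int_0^{t_*}\|x\|^2\le2$. Hence $\|x(t)\|^2\le2/(\gamma t_*)$ at some time $t\le t_*$. Switching the input off at that time shows that $V\le V_*+1/(\gamma t_*)$. We may therefore take $t_*=O(T/\varepsilon)$.

On $[0,t_*]$, define
$$y_0(t)=\sqrt\gamma\,C\Psi(t,0)b,\qquad(\mathcal Gu)(t)=\gamma\int_0^tC\Psi(t,t')Bu(t')\,dt'.$$
Then $\|\mathcal G\|\le1$, and minimizing $\|y_0+\mathcal Gu\|^2+\|u\|^2$ gives
$$V_*=\langle y_0,(I+\mathcal G\mathcal G^*)^{-1}y_0\rangle=\sum_{j\ge0}2^{-j-1}\langle y_0,(I-\mathcal G\mathcal G^*)^jy_0\rangle.\tag{5}$$
Only $O(\log(1/\varepsilon))$ terms are needed. Truncating the Dyson series of $\Psi$ at order $\lceil6\alpha t_*\rceil$ causes an error exponentially small in $t_*$. Each remaining matrix factor moves the support by at most one site. ∎

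## IV. Hardness Result

**Theorem 1 (Lattice lower bounds).** *For every $d\ge2$, there is a constant $\kappa_{\max}$ such that the following holds for every $\delta>0$ and all sufficiently large $T$. In the worst case, estimating $V$ to accuracy $10^{-4}$ requires*

1. *$T^{d-\delta}$ randomized queries for oscillator lattices;*
2. *$T^{d+1-\delta}$ randomized queries for time-varying systems with two states per site and $B=0$;*
3. *$T^{1-\delta}$ quantum queries in both classes.*

### A. Proof of Theorem 1

Fix $\eta>0$ and $k\ge2$, and let $R$ be the largest power of two not exceeding $T^{1-\eta}$. We construct systems whose value distinguishes the two cases of Lemma 2 and in which each query depends on at most one hidden bit. We use $d'=d$ in the time-varying case and $d'=d-1$ for oscillator lattices. All three claims then follow by taking $\eta$ small and $k$ large.

#### 1) The Time-Varying System

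Regard the two states at a site as one complex amplitude. On $[j-1,j)$, for $1\le j\le n$, set
$$\dot\psi=\tfrac{i\pi}2D_j\psi-\gamma\psi,$$
and set $\dot\psi=-\gamma\psi$ afterward. Since $e^{i\pi D_j/2}=U_j$, this system executes the circuit. Start at the origin and observe both of its states. As $\gamma n=o(1)$, we obtain $V=|a|^2/2+o(1)$, which distinguishes the two cases.

The remainder of the proof concerns oscillator lattices. We work on all of $\mathbb Z^d$ and pass to a finite box at the end.

#### 2) Construction of the Waveguides

Write sites as $p=(p_\perp,z)\in\mathbb Z^{d-1}\times\mathbb Z$. A *layer* consists of the sites with a given $z$. Split the lattice adjacency operator as $\mathcal N=\mathcal N_\perp+\mathcal N_z$. With $\omega_0^2=2d+1$, define
$$H:=K-\omega_0^2I=-\mathcal N+\operatorname{diag}(v),\qquad v_p=\kappa_p-1.$$
We choose the potential $v$ with values in $[-1,\Lambda]$. Here $\Lambda\in[\Lambda_0,\Lambda_0^3]$, and $\Lambda_0$ is a large constant depending only on $d$. All estimates are uniform over this range. We set $\kappa_{\max}=\Lambda_0^3+1$.

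On $\mathbb Z^{d-1}$, let $w=(\Lambda-\mathcal N_\perp)^{-1}e_0$, $\varphi=w/\|w\|$, and $\Lambda_*=1/w(0)$. Then
$$(\Lambda-\mathcal N_\perp-\Lambda_*e_0e_0^\intercal)\varphi=0.$$
Expanding $w$ as a sum over walks gives, for large $\Lambda$,
$$\tfrac12\Lambda^{-|p_\perp|}\le\varphi(p_\perp)\le(4d/\Lambda)^{|p_\perp|},\quad\varphi(0)=1-O(\Lambda^{-2}),\quad\Lambda_*=\Lambda-O(\Lambda^{-1}).\tag{6}$$

Let $r=\lceil\sqrt{\log T}\rceil$, let $\ell$ be the least integer with $\ell\ge\log^2T$ and $\ell\equiv1\pmod 4$, and put $\rho=\ell r$. For each grid point $y$ of the circuit, call the line $\{\rho y\}\times\mathbb Z$ a *guide*. The background operator $H_0$ has potential $\Lambda-\Lambda_*$ on the guides and $\Lambda$ elsewhere. Thus $H_0=-\mathcal N_z+h$, where $h$ acts identically in every layer.

Let $\varphi_y$ be the translate of $\varphi$ to $\rho y$, restricted to distance less than $\rho/2$ and normalized. These vectors have disjoint supports, and $h\varphi_y$ is negligible by (6). Define the isometry $\Phi:e_y\otimes e_z\mapsto\varphi_y\otimes e_z$ and the projectors $\Pi=\Phi\Phi^\intercal$ and $\Pi^\perp=I-\Pi$. The self-adjoint operator
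$$\widetilde H_0:=-\mathcal N_z+\Pi^\perp h\Pi^\perp$$
differs negligibly from $H_0$. On the range of $\Pi$, it is a collection of uncoupled chains. Its resolvent on the complement is
$$\Gamma(\zeta):=\Pi^\perp(\widetilde H_0+\Lambda\Pi+\zeta)^{-1}\Pi^\perp.$$
This is the evanescent part of the response. The following estimates are proved in Appendix B.

**Lemma 3 (Evanescent response).** *Let $\lambda=\Lambda^{3/4}$ and $G^{\rm w}=(\Lambda-\mathcal N)^{-1}$. Let $t(p)$ be the distance from $p$ to the nearest guide. Up to an operator of negligible norm, and for $|\zeta|\le1$,*
$$\sum_{p'}|\Gamma(\zeta)_{pp'}|\lambda^{|p-p'|}\le\frac{c_d}\Lambda,\qquad\Gamma(0)_{pp'}=G^{\rm w}_{pp'}+O\big(\lambda^{-t(p)-t(p')}\big),\tag{7}$$
*where $c_d$ depends only on $d$.*

#### 3) Exact Tuning of the Gates

A *cluster* is a finite set of sites in one layer, together with an invertible diagonal matrix $W$ of potentials added at those sites. Define
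$$\tau=\big(W^{-1}+\Gamma(0)|_{\rm cluster}\big)^{-1}.$$
The *response* of the cluster is $\Phi^\intercal\tau\Phi$, regarded as a symmetric matrix indexed by the guides. The next lemma is proved in Appendix C.

**Lemma 4 (Available responses).** *There is an integer $n_{\rm b}=T^{o(1)}$ for which the following clusters exist. Each has $\|\tau\|\le T^{o(1)}$ and keeps the potential in $[-1,\Lambda]$.*

1. *For each $y$ and each $c\in(0,1]$, a single site on guide $y$ with response $c\,e_ye_y^\intercal$.*
2. *For adjacent $y,y'$, a* bridge *on the segment between their guides. Its response is supported on $\{y,y'\}$, has off-diagonal entries exactly $-1/(2n_{\rm b})$, and has diagonal entries of magnitude at most $1/(3n_{\rm b})$.*

A point term is the response of one site. A pair term is the sum of the responses of $n_{\rm b}$ bridges and of two sites that correct the diagonal. Hence the projector of any round can be written exactly as
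$$D=D^{(1)}+\dots+D^{(n_{\rm b}+1)},$$
where each summand is the total response of clusters in one layer. All partial sums have bounded norm.

Place these $n_{\rm b}+1$ layers at spacing $4\rho$, with $4\rho$ unmodified layers before and after them. Call the result a *stretch*. Use three identical stretches for each round, and concatenate the rounds in layers $1,\dots,L$. Then $L\le T^{1-\eta+o(1)}$, and distinct clusters are at distance at least $\rho$. Let $D_z$ denote the total response in layer $z$.

The operator $\Gamma$ does not depend on the hidden bits. Each stiffness $\kappa_p$ therefore depends on at most one of them.

#### 4) Elimination of the Evanescent Field

Fix a large constant $\xi_0$. For $|\xi|\le\xi_0$, set $s=\gamma+i(\omega_0+\gamma\xi)$ and
$$\zeta:=s^2+\omega_0^2=2i\omega_0\gamma(1+i\xi)+O(\gamma^2).\tag{8}$$
Then $K+s^2=H+\zeta$. Resolvents of self-adjoint operators at this point have norm $O(T)$. Replacing $H_0$ by $\widetilde H_0$ thus changes them negligibly.

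Let $W$ now collect all clusters, and let $\tau(\zeta)=(W^{-1}+\Gamma(\zeta)|_{\operatorname{supp}W})^{-1}$. By (7), the entries of $\Gamma(\zeta)$ between different clusters are negligible. Also, $\Gamma(\zeta)-\Gamma(0)=O(\gamma)$. Lemma 4 consequently shows that $\tau(\zeta)$ exists, has norm $T^{o(1)}$, and satisfies
$$\Phi^\intercal\tau(\zeta)\Phi=\bigoplus_zD_z(\zeta)+\text{negligible},\qquad\|D_z(\zeta)-D_z\|\le\gamma T^{o(1)}.\tag{9}$$
Here $D_z(\zeta)=0$ in layers without clusters.

Block inversion with respect to $\Pi$ and $\Pi^\perp$, together with the Woodbury identity, gives
$$G_1:=(\widetilde H_0+W+\zeta)^{-1}=\Gamma-\Gamma\tau\Gamma+(I-\Gamma\tau)\Phi\,\mathsf G\,\Phi^\intercal(I-\tau\Gamma),\tag{10}$$
where $\Gamma$ and $\tau$ are evaluated at $\zeta$, and
$$\mathsf G=(-\mathcal N_z+\zeta+\Phi^\intercal\tau\Phi)^{-1}.$$
Since $\mathsf G=\Phi^\intercal G_1\Phi$ has norm $O(T)$, dropping the negligible term in (9) changes $\mathsf G$ negligibly.

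#### 5) Propagation Through the Circuit

It remains to solve
$$-\psi_{z+1}-\psi_{z-1}+(D_z(\zeta)+\zeta)\psi_z=f_z,\tag{11}$$
where $\psi_z$ is indexed by the guides and the forcing is confined to layers $0$ and $L+1$. Define the transfer matrix
$$\mathcal T(D)=\begin{bmatrix}D&-I\\I&0\end{bmatrix}=\begin{bmatrix}I&D\\0&I\end{bmatrix}\mathcal T(0).$$
Since $\mathcal T(0)^4=I$, responses at spacing $4\rho$ add. At $\zeta=0$, a stretch therefore has transfer matrix $\mathcal T(D)$, and a round has transfer matrix $\mathcal T(D)^3$.

The latter equals $\mathcal T(0)^3$ on $\ker D$ and $-I$ on $\operatorname{ran}D$, so it is orthogonal. Call vectors $(-i\phi,\phi)$ *forward* and vectors $(i\phi,\phi)$ *backward*. These two subspaces are orthogonal, and each round preserves both. On forward vectors, it acts by
$$\phi\longmapsto i\big(I+(i-1)D\big)\phi=iU\phi.\tag{12}$$

At $\zeta=0$, the product of transfer matrices over any interval of layers has bounded norm. Indeed, complete rounds are orthogonal, and the partial sums within a stretch are bounded. Let $\mathcal T_\zeta$ be the product of the matrices $\mathcal T(D_z(\zeta)+\zeta)$ over $1\le z\le L$. Expanding this product and using (9) gives
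$$\|\mathcal T_\zeta-\mathcal T_0\|\le L\gamma T^{o(1)}=o(1).$$

For $z\le0$ and $z\ge L+1$, a square-summable solution decays outward by a factor $\mu$ per layer, where $\mu+\mu^{-1}=\zeta$ and $|\mu|<1$. By (8), $\mu=-i+o(1)$. Equation (11) thus reduces to
$$\big(\psi_{L+1},\ \mu^{-1}\psi_{L+1}-f_{L+1}\big)=\mathcal T_\zeta\big(\mu^{-1}\psi_0-f_0,\ \psi_0\big).$$
Replace $\mu^{-1}$ by $i$ and $\mathcal T_\zeta$ by $\mathcal T_0$. The unknown $\psi_{L+1}$ then contributes a forward vector, and $\psi_0$ contributes a backward vector. The coefficient matrix is $\sqrt2$ times a unitary, so the replacement changes the solution by $o(1)$ for unit forcing.

For $f_0=e_0$ and $f_{L+1}=0$, the limiting solution is
$$\psi_0=-\tfrac i2e_0,\qquad\psi_{L+1}=-i^{\,n+1}U_n\cdots U_1\psi_0,$$
by (12). For $f_0=0$ and $f_{L+1}=e_0$, it has $\psi_{L+1}=-\frac i2e_0$. Since $\mathsf G=\mathsf G^\intercal$, its restriction to guide $0$ in layers $0$ and $L+1$ is
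$$-\frac i2\begin{bmatrix}1&\tilde a\\\tilde a&1\end{bmatrix}+o(1),\qquad|\tilde a|=|a|.\tag{13}$$

#### 6) The Source and the Sensor

The gates work only near the frequency $\omega_0$. We therefore make the source and the sensor narrow resonators. Let $r_0=\lfloor\log T/(3\log\Lambda_0)\rfloor$. Place $p_b$ and $p_c$ in layers $0$ and $L+1$, displaced by $r_0$ sites from guide $0$ along the first transverse axis. Let $\varphi_*$ be the value of $\varphi_0$ at that displacement, and define
$$\Gamma_*=\Gamma(0)_{p_bp_b},\qquad\chi=\|\Gamma(0)e_{p_b}\|^2,\qquad\nu=\Gamma_*^2/\chi.$$
These quantities are the same at $p_c$, by invariance in $z$. By (7), $\Gamma_*=\Lambda^{-1}+O(\Lambda^{-3})+o(1)$. The same estimates give $1-10^{-5}\le\nu\le1$ when $\Lambda_0$ is large.

By (6), $\varphi_*^2=\Omega(T^{-2/3})$ at $\Lambda=\Lambda_0$, whereas $\varphi_*^2=O(T^{-4/3})$ at $\Lambda=\Lambda_0^3$. By continuity, we can fix $\Lambda$ so that
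$$\varphi_*^2=2\omega_0\gamma\chi.\tag{14}$$
This choice depends only on the background and is made before the clusters are tuned. Finally, add the potential $-1/\Gamma_*$ at $p_b$ and $p_c$. The potential remains in $[-1,\Lambda]$.

The two sites are at distance at least $\rho$ from each other and from all clusters. Also, $\Gamma'(\zeta)=-\Gamma(\zeta)^2$. Restricting (10) to $\{p_b,p_c\}$ and using (8), (13), and (14), we obtain
$$G_1-\Gamma_*I=-2i\omega_0\gamma\chi\,\big(\Xi(\xi)+o(1)\big),\qquad\Xi(\xi)=\begin{bmatrix}\frac32+i\xi&\tilde a/2\\\tilde a/2&\frac32+i\xi\end{bmatrix}.$$
Since $|\tilde a|\le1$, we have $\|\Xi^{-1}\|\le1$. Let $G$ be the restriction of $(K+s^2)^{-1}$ to the two sites. Up to a negligible error, the rank-two resolvent formula gives $G=-\Gamma_*I-\Gamma_*^2(G_1-\Gamma_*I)^{-1}$. Therefore
$$\gamma sG=\tfrac\nu2\,\Xi(\xi)^{-1}+o(1),\tag{15}$$
uniformly for $|\xi|\le\xi_0$ and over the hidden bits.

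#### 7) Evaluation of the Output Energy

The velocity block of $(i\omega I-A)^{-1}$ is $s(K+s^2)^{-1}$, with $s=\gamma+i\omega$. Plancherel's theorem gives
$$V=\frac\gamma{2\pi}\int_{\mathbb R}|sG_{p_cp_b}|^2\,d\omega.$$
Consider the two windows $|\omega\mp\omega_0|\le\gamma\xi_0$, which contribute equally. The next two evaluations hold up to errors that are arbitrarily small when first $\xi_0$ and then $T$ are taken large.

By (15), the windows contribute
$$\frac{\nu^2}{4\pi}\int_{\mathbb R}\frac{|a|^2/4}{|(\frac32+i\xi)^2-\tilde a^2/4|^2}\,d\xi.$$
We have $|\tilde a^2/4|\le\frac19|\frac32+i\xi|^2$ and $\int(\frac94+\xi^2)^{-2}d\xi=4\pi/27$. The contribution therefore lies between
$$\Big(\frac9{10}\Big)^2\frac{\nu^2|a|^2}{108}\qquad\text{and}\qquad\Big(\frac98\Big)^2\frac{\nu^2|a|^2}{108}.$$

To control all other frequencies, we use Lemma 1. Since $(\Xi^{-1})_{11}=\frac12\sum_\pm(\frac32\pm\frac{\tilde a}2+i\xi)^{-1}$, the mass of $\mathcal P$ in the two windows is
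$$\frac\nu\pi\int_{\mathbb R}\operatorname{Re}(\Xi^{-1})_{11}\,d\xi=\nu.$$
The integrand for $V$ is at most $\mathcal P/2$. The remaining frequencies thus contribute at most $(1-\nu)/2$, up to the same small errors.

By Proposition 1, restricting the lattice to a box of radius $T^2$ changes $V$ by $o(1)$. Combining the estimates yields
$$|a|\le0.51\ \Rightarrow\ V<\frac1{300},\qquad|a|\ge0.8\ \Rightarrow\ V>\frac1{225}.\tag{16}$$
Accuracy $10^{-4}$ distinguishes these cases. Rounding each $\sqrt{\kappa_p}$ down by at most $T^{-2}$ changes $V$ by $O(1/T)$, so $O(\log T)$ bits per stiffness suffice. This completes the proof of Theorem 1. ∎

## V. Quantum and Classical Upper Bounds

The matching upper bounds combine Proposition 1 with standard simulation methods.

**Theorem 2 (Matching algorithms).** *Fix $\varepsilon>0$. The lattice value problem, including its time-varying version, admits a quantum algorithm with $T\operatorname{polylog}T$ queries and additional gates. Classically, $O(T^d)$ queries suffice in the time-invariant case, and $O(T^{d+1})$ suffice in the time-varying case. When $B=0$, $O(T^{d+1}\log T)$ arithmetic operations suffice in both cases.*

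For time-invariant systems, sampling in frequency can replace time stepping.

**Theorem 3 (Frequency sampling).** *Fix $\varepsilon>0$, and consider a time-invariant system with $B=0$. Let $A'$ be the restriction of $A$ to a suitable box of side $O(T)$. A randomized algorithm estimates $V$ from $\operatorname{polylog}T$ solutions of $(sI-A')x=b$ with $\operatorname{Re}s\ge0$. For $d=2$, it uses $O(T^{2.38})$ exact arithmetic operations.*

### A. Proof of Theorem 2

#### 1) Classical Algorithms

The query bounds are Proposition 1. For $B=0$, let $t$ be exponentially distributed with rate $2\gamma$. Then
$$V=\tfrac12\,\mathbb E\big[e^{2\gamma t}\|C\Psi(t,0)b\|^2\big],\tag{17}$$
and the random variable lies in $[0,1]$. Constantly many samples with $t=O(T)$ suffice. Each is computed on a box of side $O(T)$, using a Taylor polynomial of degree $O(\log T)$ on every unit time interval.

#### 2) Quantum Algorithm

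Write $-(A(t)+\gamma I)=A_1(t)+iA_2(t)$, where $A_1\succeq0$ and $A_2$ are Hermitian. An, Liu, and Lin [14, Theorem 1] show that
$$e^{\gamma(t-t')}\Psi(t,t')=\int_{\mathbb R}\frac{\mathcal U_\xi(t,t')}{\pi(1+\xi^2)}\,d\xi,$$
where $\mathcal U_\xi$ is the unitary propagator of the Hamiltonian $A_2+\xi A_1$. At fixed accuracy, the integral can be restricted to bounded $\xi$ and discretized with mesh $1/\operatorname{poly}(T)$.

For $0\le t'\le t\le t_*$, each $\mathcal U_\xi$ is a product of $O(T)$ evolutions of duration at most one under bounded, constant-sparse Hamiltonians. Sparse Hamiltonian simulation and linear combinations [15] therefore give a block encoding of $\Psi(t,t')$, controlled on $t$ and $t'$. Its normalization is constant, and its cost is $T\operatorname{polylog}T$.

Next, discretize $y_0$ and $\mathcal G$ with time mesh $\Delta$. The kernel of $\mathcal G$ changes by $O(\gamma\Delta)$ off the diagonal cells and by $O(\gamma)$ on them. Since $\gamma t_*=O(1)$, the operator error is $O(\Delta)$, as is the $L^2$ error in $y_0$. A small constant $\Delta$ suffices.

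The discretized $\mathcal G$ is a sum of time shifts multiplied by controlled copies of $C\Psi B$, with total weight $O(\gamma t_*)$. The vector $y_0$ is obtained, up to a bounded factor, by applying $C\Psi(t,0)$ to $b$ and a uniform superposition of times. Both have encodings with constant normalization. Only constantly many terms of (5) are needed, and each is estimated by constantly many Hadamard tests. ∎

### B. Proof of Theorem 3

Restrict the system using Proposition 1. The principal submatrix $A'$ remains $\gamma$-dissipative. By Plancherel's theorem and Lemma 1,
$$V=\frac12\int_{\mathbb R}\mathcal R(\omega)\mathcal P(\omega)\,d\omega,\qquad\mathcal R(\omega):=\frac{\gamma\|Cx_{i\omega}\|^2}{\operatorname{Re}Z(i\omega)}\in[0,1].$$
One linear solve evaluates $\mathcal R(\omega)$. It remains to draw constantly many samples from $\mathcal P$, which may have unknown peaks of width $\gamma$.

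Since $\mathcal P(\omega)=O(\omega^{-2})$ for $|\omega|\ge2\alpha$, we may restrict $\omega$ to a bounded interval. Divide it into $O(T)$ cells of length $\varepsilon'\gamma$, with $\varepsilon'$ a small constant. On a cell, the resolvent identity shows that $x_{i\omega}$ has relative variation $O(\varepsilon')$. Harnack's inequality on $\operatorname{Re}s>-\gamma$ shows the same for $\operatorname{Re}Z$. Thus $\mathcal R$ varies by $O(\varepsilon')$, and it suffices to sample a cell.

We evaluate (3) by graded quadrature, as in pole-expansion methods [16]. The range $\sigma>T^3$ contributes $O(T^{-3})$. Split the rest into $[0,\gamma],[\gamma,2\gamma],[2\gamma,4\gamma],\dots$. The function $Z$ is analytic and satisfies $|Z(s)|\le(\operatorname{Re}s+\gamma)^{-1}$. Gauss quadrature with $O(\log T)$ nodes on each interval therefore gives total error $O(T^{-2})$, using $O(\log^2T)$ solves.

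Draw a uniform number in $[0,1]$ and locate its cell by binary search on (3). The result agrees with exact sampling unless the number lies within $O(T^{-2})$ of one of the $O(T)$ exact boundary values. This event has probability $O(1/T)$. The first claim follows.

For $d=2$, solve each system by nested dissection [17]. The matrix $sI-A'$ has positive-definite Hermitian part. So do its principal submatrices and Schur complements, and hence all pivot blocks are invertible. Choose $\theta\in(2,2.38)$ such that $N\times N$ matrices can be multiplied in $O(N^\theta)$ operations [18]. The cost for a box of side $N$ satisfies $c(N)\le4c(N/2)+O(N^\theta)$. Each solve thus costs $O(T^\theta)$, which proves the second claim. ∎

## VI. Tightness Results

Theorems 1 and 2 give the following classification.

**Corollary 1.** *Fix $d\ge2$ and $0<\varepsilon\le10^{-4}$. The quantum query complexity of the lattice value problem is $T^{1\pm o(1)}$. Its randomized query complexity is $T^{d\pm o(1)}$ for time-invariant systems and $T^{d+1\pm o(1)}$ for time-varying systems. The same exponents hold under the restriction $B=0$. For time-varying systems with $B=0$, the optimal number of classical arithmetic operations and queries is also $T^{d+1\pm o(1)}$.*

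The lower bound extends to the finite-time oscillator problem of [4] on a cubic lattice.

**Corollary 2.** *For $d\ge2$ and $\kappa_{\max}$ as in Theorem 1, start the undamped lattice (4) from a unit velocity at one site. Estimating the velocity of a specified mass at a specified time $t\le T$, to accuracy $10^{-5}$, requires $T^{d-o(1)}$ randomized stiffness queries in the worst case.*

*Proof.* For an oscillator lattice, (17) reads $V=\frac12\mathbb E[\dot q_{p_c}(t)^2]$, where $q$ solves the undamped equation. The event $t>10T$ has probability $e^{-20}$. Constantly many velocity estimates at times at most $10T$ therefore give $V$ to accuracy $10^{-4}$, and Theorem 1 applies. ∎

## VII. Discussion

### A. Control Interpretation of the Hard Instances

The exponent $d$ has two sources. At one frequency, about $T^{d-1}$ guided waves interfere, and a classical algorithm must determine the phases of nearly that many. Each phase accumulates along about $T$ sites, all of which must be read to determine it. A quantum algorithm pays only for the travel time.

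The hard state matrices are normal, and their eigenvalues all have real part $-1/T$. The separation thus needs neither transient growth nor the nonnormal dynamics used in [1].

### B. Hardness for the Controlled Case

The comparison argument of [1] carries the lower bounds to actuated plants. Add any prescribed nearest-neighbor matrix $B$ with $\|B\|\le1/4$. Then $\|\mathcal G\|\le1/4$, so the infinite-horizon form of (5) places the optimal cost between $16/17$ of the output energy and the output energy itself. The gap in (16) remains larger than $8\times10^{-4}$, and the time-varying gap is larger still.

### C. Scope of the Separation

The bounds are worst-case statements about coefficient access. A practical speedup also requires inexpensive coherent lookups. The hard media have large constant contrast and vary at the lattice scale, so the results do not cover smooth or weakly heterogeneous media.

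For time-invariant three-dimensional Lyapunov values, we determine the query exponent but not the running-time exponent, which lies between $3$ and $4$. A quartic separation in this case cannot be proved by counting queries. By Theorem 3, it would also rule out nearly linear-time solvers for the damped single-frequency equations.

## VIII. Conclusion

For dissipative nearest-neighbor systems in dimension $d\ge2$, the quantum query speedup for normalized Lyapunov and LQR values at small fixed accuracy has degree $d$. Its degree is $d+1$ when the dynamics vary in time. These separations hold against all classical algorithms, and the time-invariant one already occurs in a uniform mass–spring lattice on a variable foundation. The running time in three dimensions and the behavior of weakly heterogeneous media remain open.

## Appendix A: Proof of Lemma 2

Let $\mathsf H$ be the Hadamard gate and $N=2^q$. For $f_1,\dots,f_k\in\{\pm1\}^N$, define
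$$F=\mathsf H^{\otimes q}\operatorname{diag}(f_k)\mathsf H^{\otimes q}\cdots\operatorname{diag}(f_1)\mathsf H^{\otimes q}.$$
Put $M=2^{5k}$. Bansal and Sinha [12] prove that, for fixed $k\ge2$, distinguishing $|F_{00}|\le1/(2M)$ from $F_{00}\ge1/M$ requires $N^{1-1/k-o(1)}$ randomized queries.

*Amplification.* We first obtain a gap independent of $k$, using amplitude amplification [19]. Write $F_{00}=\sin\vartheta$ with $|\vartheta|\le\pi/2$. Let $R_0=I-2e_0e_0^\intercal$ and $Q=-R_0FR_0F^\intercal$. Then $(Q^j)_{00}=\cos2j\vartheta$.

Prepare a $5k$-qubit counter in uniform superposition, apply $Q^j$ when it holds $j$, and undo its preparation. Only the diagonal factors $R_0$ and $-R_0$ need to be controlled, since $FF^\intercal=I$. The resulting amplitude from zero to zero is
$$a=\frac1M\sum_{j=0}^{M-1}\cos2j\vartheta=\frac1{2M}+\frac{\sin((2M-1)\vartheta)}{2M\sin\vartheta}.$$
If $F_{00}\ge1/M$, then $|a|\le0.51$. If $|F_{00}|\le1/(2M)$, then $|\vartheta|\le0.51/M$, and $a\ge1-\frac23M^2\vartheta^2\ge0.8$. The circuit has $O(q)$ Hadamard gates and $O(1)$ diagonal sign gates.

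*Layout.* Choose $q$ so that $2^{q+5k}=R^{d'}$, and identify basis states with grid points through their binary coordinates. Two equal rounds give $I-2D$. They can therefore apply any diagonal sign gate or any collection of disjoint adjacent swaps.

A Hadamard gate couples pairs of points on lines parallel to one axis. Odd–even transposition sorting makes all these pairs adjacent using at most $R$ collections of swaps. With $\mathsf S=\operatorname{diag}(1,i)$, a pair term implements $\mathsf{HSH}$ and a point term implements $\mathsf S$. Since
$$\mathsf S(\mathsf{HSH})\mathsf S=e^{i\pi/4}\mathsf H,$$
three rounds apply the gate up to a global phase. We then undo the swaps. The total is $O(R\log R)$ rounds.

*Hiding the inputs.* Replace each input sign by the product of a block of $R$ hidden signs. Each input gate then takes $2R$ rounds, and property 1 holds. To simulate an algorithm for the new problem, answer the first $R-1$ distinct queries to a block with independent random signs. Query the original input only when the last sign of the block is requested. This divides the number of queries by at least $R$ and proves property 2.

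For the quantum bound, use $\mathsf H\operatorname{diag}(1,f)\mathsf H$ on two adjacent points, where $f$ is a product of $R$ hidden signs. Then $|a|=(1+f)/2$, and computing parity requires $\Omega(R)$ quantum queries [20]. ∎

## Appendix B: Proof of Lemma 3

Define the submultiplicative norm $\|X\|_\lambda=\sup_p\sum_{p'}|X_{pp'}|\lambda^{|p-p'|}$. For symmetric $X$, it dominates the operator norm. Write
$$\widehat H:=H_0+\Lambda\Pi=\Lambda-\mathcal N+\mathcal E,$$
where, in every layer, $\mathcal E=\sum_y(\Lambda\varphi_y\varphi_y^\intercal-\Lambda_*e_{\rho y}e_{\rho y}^\intercal)$.

By (6), the diagonal entry of $\mathcal E$ at a guide site is $O(1/\Lambda)$. Summing the other entries with (6) gives
$$\|\mathcal E\|_\lambda=O(\Lambda^{3/4}),\qquad\|\mathcal N\|_\lambda=2d\Lambda^{3/4},\qquad\|\Pi\|_\lambda=O(1),$$
with constants depending only on $d$. For large $\Lambda_0$, the Neumann series yields $\|(\widehat H+\zeta)^{-1}\|_\lambda\le2/\Lambda$ and $\|G^{\rm w}\|_\lambda\le2/\Lambda$. Since $\Gamma(\zeta)$ differs negligibly from $\Pi^\perp(\widehat H+\zeta)^{-1}\Pi^\perp$, the first estimate follows.

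For the second estimate, use
$$\Pi^\perp\widehat H^{-1}\Pi^\perp-G^{\rm w}=-G^{\rm w}\mathcal E\widehat H^{-1}-\Pi\widehat H^{-1}-\widehat H^{-1}\Pi+\Pi\widehat H^{-1}\Pi.$$
Every term has the form $XYX'$, where $Y\in\{\mathcal E,\Pi\}$ and $\|X\|_\lambda,\|X'\|_\lambda$ are bounded. By (6), the sums $\sum_{p'}|Y_{pp'}|\lambda^{t(p)+t(p')}$ are bounded. The inequality $|t(p)-t(p')|\le|p-p'|$ transfers these weights through $X$ and $X'$, which proves the claim. ∎

## Appendix C: Proof of Lemma 4

An added potential $W\in(0,2]$ at a site $p$ of guide $y$ has response
$$\frac{\varphi_y(\rho y)^2\,W}{1+W\Gamma(0)_{pp}}\,e_ye_y^\intercal.$$
By (6) and (7), the coefficient is continuous in $W$, tends to zero as $W\to0$, and exceeds one at $W=2$. This proves the first claim.

For a bridge, use the $\ell-1$ sites at distances $r,2r,\dots,(\ell-1)r$ from guide $y$ toward guide $y'$. Let $g_j$ be the entry of $G^{\rm w}$ between two sites at distance $j$ along an axis. The walk expansion gives
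$$g_0=\Lambda^{-1}+O(\Lambda^{-3}),\qquad\Lambda^{-r-1}\le g_r=o(1).$$
For a parameter $\sigma\in[0,1/2]$, set $W^{-1}=-g_0+\sigma g_r$ at the two end sites and $W^{-1}=-g_0$ at the others. The resulting potentials are $O(1/\Lambda)+o(1)$, so they lie in $[-1,\Lambda]$.

Every bridge site is at distance at least $r$ from all guides. By (7) and the bound on $\|G^{\rm w}\|_\lambda$,
$$W^{-1}+\Gamma(0)|_{\rm cluster}=g_r\big(J_\sigma+O(\ell\Lambda^{-r/2})\big),$$
where $J_\sigma$ is the adjacency matrix of a path, with $\sigma$ added to its first and last diagonal entries.

Since $4$ divides $\ell-1$, the matrix $J_0$ is invertible, and the entries of its inverse belong to $\{0,\pm1\}$. The restriction of $J_0^{-1}$ to the two ends is $-\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. By the Woodbury identity, $\|J_\sigma^{-1}\|=O(\ell^2)$, and the corresponding restriction of $J_\sigma^{-1}$ is
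$$-\frac1{1-\sigma^2}\begin{bmatrix}\sigma&1\\1&\sigma\end{bmatrix}.$$
Every fixed power of $\ell$ is $o(\Lambda^{r/2})$. Hence $\tau=g_r^{-1}(J_\sigma^{-1}+o(1))$ and $\|\tau\|\le T^{o(1)}$.

By (6), the restriction of $\varphi_y$ to the bridge is $\varphi(re_1)$ times the first coordinate vector, with relative error $O(\ell\Lambda^{-r/2})$. The same holds for $\varphi_{y'}$ and the last coordinate vector. All other guide modes vanish on the bridge. The response is therefore
$$-\frac\beta{1-\sigma^2}\left(\begin{bmatrix}\sigma&1\\1&\sigma\end{bmatrix}+o(1)\right),\qquad\beta:=\frac{\varphi(re_1)^2}{g_r},$$
uniformly in $\sigma$ and in the position of the bridge. Moreover,
$$\tfrac14\Lambda^{-2r}\le\beta\le\Lambda(16d^2/\Lambda)^r,$$
so $\beta=o(1)$ and $1/\beta=T^{o(1)}$.

Take $n_{\rm b}=\lfloor3/(7\beta)\rfloor$, so that $1/(2n_{\rm b})=(\frac76+o(1))\beta$. As $\sigma$ runs from $0$ to $1/2$, the off-diagonal response moves continuously from $-(1+o(1))\beta$ to $-(\frac43+o(1))\beta$. It equals $-1/(2n_{\rm b})$ exactly for some $\sigma$. At that value, the diagonal entries have magnitude at most $(\frac12+o(1))/(2n_{\rm b})\le1/(3n_{\rm b})$. ∎
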